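# Asynchronous Trace Estimation with Adversarial Stragglers

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous trace estimation tolerates the loss of any fixed fraction of the entries of each matrix-vector product, provided that the lost entries are chosen independently of the vector. We ask what remains possible when an adversary sees each vector and then withholds $s$ entries. For $N\times N$ positive semi-definite matrices with no dominant diagonal entries, we find a threshold at $s\approx\sqrt N$. Below it, a constant number of products suffices for constant relative error. Above it, every adaptive algorithm needs $(s^2/N)^{\Omega(1)}$ products, and $\widetilde O((s^2/N)^{1/3})$ suffice. For error $\epsilon\|A\|_F$, apart from the diagonal entries that can be hidden outright, we determine the complexity to be $\epsilon^{-2}+\sqrt s/\epsilon$ up to a logarithmic factor. Our estimator discloses its random vectors one at a time. Disclosing them all at once raises the cost to $\Omega(s/\epsilon^2)$.

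## 1 Introduction

The trace of a matrix $A\in\mathbb R^{N\times N}$ that is available only through matrix-vector products (MVs) is usually estimated by averaging $x^\top Ax$ over Rademacher vectors $x$ [2, 3]. On a distributed machine, some entries of $Ax$ may not arrive in time. Kalantzis, Ubaru, Wu, Kollias and Horesh [1] replace these entries by zero and rescale. If each row is returned with probability $p$ and $A$ is positive semi-definite (PSD), their estimator has relative error $\epsilon$ with probability $1-\delta$ after $O(\log(1/\delta)/(p\epsilon^2))$ MVs, whatever the dimension.

That analysis requires the missing rows to be independent of $x$, and the requirement matters. Let $A=\mathbf 1\mathbf 1^\top/N$, and withhold $s\le N/2$ rows on which $x$ has the sign of $\mathbf 1^\top x$. The quadratic form decreases by $s|\mathbf 1^\top x|/N$, whose mean is at least $s/\sqrt{2N}$. Once $s>\sqrt{2N}$, the estimator has negative expectation, although the withheld rows carry only a fraction $s/N$ of the trace.

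We ask whether this is a weakness of one estimator or of the problem. *How many MVs does trace estimation need when the stragglers may depend on the query?*

**Contributions.**

- We give an estimator that reaches error $\epsilon\|A\|_F$, plus an unavoidable diagonal term, with $O(\epsilon^{-2}+\sqrt s\,\epsilon^{-1}\log(2s/\epsilon))$ MVs (Theorem 1). For PSD matrices, $\widetilde O(\epsilon^{-1}+s^{1/3}\epsilon^{-2/3})$ MVs give error $\epsilon\operatorname{Tr}(A)$ plus such a term (Theorem 2).
- We prove that the first bound is optimal up to its logarithm, and that gradual disclosure of the queries is necessary to attain it (Theorem 3).
- We prove that no adaptive algorithm retains a dimension-free relative-error guarantee when $s$ is somewhat larger than $\sqrt N$, even for PSD matrices with nearly constant diagonal (Theorem 4). This locates the threshold (Corollary 1). Above the threshold both of our bounds are polynomial, but their exponents differ.

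**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|Y\|_{L^2}=(\mathbb EY^2)^{1/2}$, and $e_i$ for the coordinate vectors. TV means total variation distance. The letters $c,C$ denote positive constants, absolute unless stated otherwise, and $\widetilde O$ hides logarithmic factors. Arithmetic is exact.

## 2 Related work

**Randomized trace estimators.** Without stragglers, Hutchinson's $O(\epsilon^{-2})$ bound for error $\epsilon\|A\|_F$ is optimal [5]. Hutch++ attains relative error for PSD matrices with $O(1/\epsilon)$ MVs [4], and Theorem 2 adapts its deflation step. The model of [1] has been extended to linear systems [6], power iteration [7] and triangle counting [8], in each case with randomly chosen rows. We know of no earlier bounds for trace estimation with query-dependent stragglers.

**Coding and adversarial deletion.** Coded matrix multiplication typically stores redundant combinations of the rows of $A$ [9]. We encode only the queries, using random linear streaming codes of the kind studied in [10]. Our results have analogues in distributed coin flipping, where about $\sqrt N$ adaptive failures can bias a common coin [11], and where $r$ rounds can limit the bias from an abort to order $1/r$ rather than $1/\sqrt r$ [12]. The coupling in Theorem 3 is a sequential form of a standard argument in robust statistics [13].

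**Lower bounds for MV algorithms.** We use Gaussian conditioning as in [14]. Reducing adaptive algorithms to block Krylov data and then comparing Wishart matrices is due to Chewi et al. [15]; see also [16]. The new step in Theorem 4 is an adversary that removes from these data exactly the quadratic forms on which Hutchinson's estimator relies.

## 3 Trace estimates with adversarial stragglers

**Definition 1.** *The rows of a fixed matrix $A$ are partitioned among $P$ workers, and $D_i$ is the coordinate projector onto the rows of worker $i$. At step $t$ the algorithm submits a vector $z_t$. An $s$-adversary then withholds at most $s$ workers. The algorithm learns which ones, and receives $D_iAz_t$ from all others.*

*The adversary knows $A$, $z_t$ and the entire past, but not the algorithm's future random choices. The* row model *is the case $P=N$, which is the setting of [1].*

The withheld set may change at every step. Put $d_i=\operatorname{Tr}(D_iA)$, and let $\tau_s(A)$ be the sum of the $s$ largest values of $|d_i|$. An error term of order $\tau_s(A)$ is unavoidable, because withholding the same workers throughout hides their diagonal blocks.

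Our estimator decides whether to use a worker's contribution before the corresponding probe is drawn, and recovers that contribution later if necessary.

**Definition 2.** *The* staggered estimator *uses $4M$ MVs. All linear combinations below have independent standard Gaussian coefficients.*

1. *In round $j=1,\dots,M$, draw a Rademacher vector $x_j$ and submit two combinations of $x_1,\dots,x_j$.*
2. *Finally, submit $2M$* closing *combinations of $x_1,\dots,x_M$.*

*If worker $i$ answers $a_i(j)$ queries in round $j$, define its backlog by*
$$b_i(0)=0,\qquad b_i(j)=\max\{0,\ b_i(j-1)+1-a_i(j)\}.$$
*The worker is* current *after round $j$ if $b_i(j)=0$.*

*A pair $(i,j)$ is* admitted *if worker $i$ is current after round $j-1$. An admitted pair is* lost *if the worker is current after none of the rounds $j,\dots,M$ and answers fewer than $M$ closing queries. The other admitted pairs are* kept*, and*
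$$\widehat\Gamma_M=\frac1M\sum_{(i,j)\ \mathrm{kept}}x_j^\top D_iAx_j.$$
*We write $\omega_i\in[0,1]$ for the fraction of indices $j$ for which $(i,j)$ is not kept.*

## 4 Analysis of the staggered estimator

**Lemma 1.** *Almost surely, $\widehat\Gamma_M$ can be computed from the answers. At most $2s$ pairs are lost, and they belong to distinct workers. Moreover, $\sum_i\omega_i\le2s$.*

Thus the adversary can select only $2s$ terms for deletion after seeing their values. Against the estimator of [1] it can select $sM$.

**Theorem 1.** *For every square matrix $A$, every partition and every $s$-adversary,*
$$\Big\|\widehat\Gamma_M-\sum_i(1-\omega_i)d_i\Big\|_{L^2}\le\sqrt{\frac2M}\,\|A\|_F+\frac{C\beta}{M},\tag{1}$$
*where $\beta=\sqrt s\log(2M)\|A\|_F$. In the row model one may take*
$$\beta=\min\Big\{\sqrt{s\log(2M)}\,\|A\|_F,\ \ s\sqrt{\log(2NM)}\,\max_i\|A^\top e_i\|\Big\}.$$
*In particular,*
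$$\|\widehat\Gamma_M-\operatorname{Tr}(A)\|_{L^2}\le2\tau_s(A)+C\Big(\frac1{\sqrt M}+\frac{\sqrt s\log(2M)}M\Big)\|A\|_F.$$

Apart from the diagonal term, up to $M/\log^2(2M)$ adversarial stragglers per product cost only a constant factor in accuracy.

### 4.1 Sampling complexity for PSD matrices

**Theorem 2.** *In the row model, for $M\ge2$, there is an estimator $\widehat T$ using at most $12M+4$ MVs with the following property. If $A$ is PSD and $\max_iA_{ii}\le\mu\operatorname{Tr}(A)/N$, then against every $s$-adversary,*
$$\|\widehat T-\operatorname{Tr}(A)\|_{L^2}\le6\tau_s(A)+C\Big(\frac1M+\frac{\sqrt\Lambda}{M^{3/2}}\Big)\operatorname{Tr}(A),$$
*where*
$$\Lambda=\min\Big\{s\log(2M),\ \frac{\mu s^2}N\log(2NM)\Big\}.$$

Every PSD matrix satisfies the hypothesis with $\mu=N$, and the estimator need not know $\mu$ or $s$.

## 5 Lower bounds

The algorithms below may be randomized and adaptive, with unlimited computation. The adversaries we construct withhold at most $s$ distinct workers over the entire run.

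**Theorem 3.** *Fix $C_0\ge1$, and let $s\ge1$ and $0<\epsilon\le1$. Suppose that an algorithm uses $K$ MVs and, against every $s$-adversary, has error at most $C_0\tau_s(A)+\epsilon\|A\|_F$ with probability at least $2/3$. Suppose this holds in every dimension for either*

*(a) all symmetric matrices and all partitions, or*

*(b) all square matrices in the row model.*

*Then $K\ge c(\epsilon^{-2}+\sqrt s/\epsilon)$, where $c$ depends only on $C_0$. In case (a), if all queries are fixed and shown to the adversary at the outset, then $K\ge cs/\epsilon^2$.*

Relative error for PSD matrices needs a different argument. By symmetry, an algorithm can examine withheld rows by querying the corresponding columns. It can also use Krylov iterations to remove the large eigenvalues that give the adversary its leverage. The next theorem accounts for all such strategies.

**Theorem 4.** *Let $N\ge2$ and $C\sqrt N\log^6N\le s\le N$. Suppose that an algorithm in the row model estimates $\operatorname{Tr}(A)$ within a factor of two, with probability at least $2/3$, for every $s$-adversary and every PSD matrix with $\max_iA_{ii}\le2\operatorname{Tr}(A)/N$. Then it uses at least $c(s^2/N)^{1/22}$ MVs.*

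**Corollary 1.** *Fix $0<\gamma<1$, and let $K^*$ be the least number of MVs for the task of Theorem 4 when $s=\lfloor N^\gamma\rfloor$. As $N\to\infty$, we have $K^*=O(1)$ if $\gamma<1/2$. If $\gamma>1/2$, then*
$$cN^{(2\gamma-1)/22}\le K^*\le C\,(N^{2\gamma-1}\log N)^{1/3}.$$

*Proof.* The lower bound is Theorem 4. The upper bounds follow from Theorem 2 and Chebyshev's inequality, since $\tau_s(A)\le2s\operatorname{Tr}(A)/N=o(\operatorname{Tr}(A))$. □

## 6 Conclusion

Dimension-free trace estimation survives the loss of a constant fraction of independently chosen rows, but only about $\sqrt N$ rows chosen in response to the query. Drawing the probes gradually achieves the best possible Frobenius-norm rate up to a logarithm.

We have not removed that logarithm, closed the gap between the exponents $1/22$ and $1/3$, or extended Theorem 3 to symmetric matrices with one row per worker. We also have not analyzed decoding in finite precision.

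# Supplementary material

## A Theoretical analysis

### A.1 Proof of Lemma 1

Suppose worker $i$ is current after round $u-1$ and next becomes current after round $v$. By induction, its products with $x_1,\dots,x_{u-1}$ are known.

Put $n=v-u+1$. The worker answers at least $n$ times in rounds $u,\dots,v$. For each $l<n$, it answers fewer than $l$ times in the first $l$ of these rounds. Hence, for $l\le n$, its $l$th answer arrives in round $u+l-1$ or later, and involves $x_{u+l-1}$.

The first $n$ answers therefore form a square linear system for $D_iAx_u,\dots,D_iAx_v$. Its coefficients are independent Gaussians or zeros, with Gaussians on the diagonal, so it is almost surely nonsingular. Likewise, any $M$ closing answers determine all $M$ products. There are finitely many answer patterns, so these statements hold for all patterns simultaneously. Every kept term can thus be computed.

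If $(i,j)$ is lost, then $j-1$ is the last round after which worker $i$ is current. This determines $j$. The worker is also withheld from more than $M$ closing queries. There are at most $2Ms$ such withholdings, so at most $2s$ workers have a lost pair.

Finally, consider a maximal run of $l$ rounds after which a worker is not current. It answers fewer than $l$ of those $2l$ queries, and so is withheld more than $l$ times. Summing over runs and workers gives
$$\#\{(i,j):1\le j\le M,\ b_i(j)>0\}\le2Ms.$$
Charge each pair $(i,j)$ that is not admitted to $(i,j-1)$, and each lost pair to $(i,M)$. This is an injection into the set above, so $M\sum_i\omega_i\le2Ms$. □

### A.2 Proof of Theorem 1

Put $\xi_{ij}=x_j^\top D_iAx_j-d_i$. Then
$$\widehat\Gamma_M-\sum_i(1-\omega_i)d_i=\frac1M\sum_{j=1}^M\ \sum_{i:\,b_i(j-1)=0}\xi_{ij}-\frac1M\sum_{(i,j)\ \mathrm{lost}}\xi_{ij}.$$

The $j$th inner sum is $x_j^\top DAx_j-\operatorname{Tr}(DA)$, where the coordinate projector $D$ is determined before $x_j$ is drawn. These sums are martingale differences with conditional variance at most $2\|A\|_F^2$. This gives the first term of (1).

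Let $Z_i=\max_j|\xi_{ij}|$. By Lemma 1,
$$\Big|\sum_{\mathrm{lost}}\xi_{ij}\Big|^2\le\min\Big\{2s\sum_iZ_i^2,\ 4s^2\max_iZ_i^2\Big\}.$$
With $\rho_i=\|D_iA\|_F$, the Hanson–Wright inequality [18] gives
$$\mathbb P(|\xi_{ij}|>y\rho_i)\le2e^{-c\min(y,y^2)}.$$
A union bound and integration give $\mathbb EZ_i^2\le C\rho_i^2\log^2(2M)$. Since $\sum_i\rho_i^2=\|A\|_F^2$, this proves (1).

In the row model, $\xi_{ij}=[x_j]_i\sum_{l\ne i}A_{il}[x_j]_l$, so Hoeffding's inequality improves the tail to $2e^{-y^2/2}$. Consequently,
$$\mathbb EZ_i^2\le C\rho_i^2\log(2M),\qquad\mathbb E\max_iZ_i^2\le C\log(2NM)\max_i\rho_i^2,$$
which gives the second choice of $\beta$.

The last assertion follows from $|\sum_i\omega_id_i|\le2\tau_s(A)$. □

### A.3 Proof of Theorem 2

As in the closing phase, $2k$ Gaussian combinations of $k$ vectors recover their products with $A$ on all but $2s$ rows. We use this twice.

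1. Draw an $N\times(2M+1)$ standard Gaussian matrix $\Omega$, and recover $E_1A\Omega$, where $E_1$ projects onto the recovered rows. Let $Q$ be an orthonormal basis of its range. Then $\Pi=E_1-QQ^\top$ is an orthogonal projector.
2. Recover $AQ$ on all but $2s$ rows. Let $E$ project onto the rows recovered in both steps.
3. Run the staggered estimator on $B=EA\Pi$, and return
$$\widehat T=\widehat\Gamma_M+\sum_i(1-\omega_i)(EAQQ^\top)_{ii}.$$

A product with $B$ costs one product with $A$, so the total is at most $12M+4$. Since $B_{ii}+(EAQQ^\top)_{ii}=E_{ii}A_{ii}$,
$$|\widehat T-\operatorname{Tr}(A)|\le6\tau_s(A)+\Big|\widehat\Gamma_M-\sum_i(1-\omega_i)B_{ii}\Big|.\tag{2}$$

Let $F=(I-P_{A\Omega})A$, where $P_{A\Omega}$ projects onto the range of $A\Omega$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $A$, and put $\nu^2=\sum_{j>M}\lambda_j^2\le\operatorname{Tr}(A)^2/M$. The bounds in [17, Theorems 10.5 and 10.6 and their proofs] give
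$$\mathbb E\|F\|_F^2\le2\nu^2,\qquad\mathbb E\|F\|\le2\lambda_{M+1}+\frac{e\sqrt{2M+1}}{M+1}\,\nu\le\frac{C\operatorname{Tr}(A)}M.$$
(If $2M+1\ge N$, then $F=0$ almost surely.)

Whichever rows were withheld, $\Pi A\Omega=0$, and hence $\Pi A=\Pi F$. Therefore $\|B\|_F\le\|F\|_F$, and
$$\|B^\top e_i\|^2\le\|\Pi A^{1/2}\|^2A_{ii}=\|\Pi A\Pi\|\,A_{ii}\le\|F\|\,\frac{\mu\operatorname{Tr}(A)}N.$$
Apply (1) to $B$ conditionally on steps 1 and 2, take expectations, and substitute in (2). □

### A.4 Proof of Theorem 3

**Lemma A.1.** *Consider two distributions of $A$, indexed by $b\in\{0,1\}$, under each of which the blocks $D_iA$ are independent. Let $\eta_{it}$ be the TV between the two conditional laws of worker $i$'s answer at step $t$, given its earlier answers. Suppose that the sum of $\eta_{it}$ over all steps and all workers not yet withheld is always at most $s/40$.*

*Then there are adversaries, withholding at most $s/2$ distinct workers, for which the two transcripts are within TV $1/20$.*

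*Proof.* Let $p_0,p_1$ be the conditional densities of a surviving worker's answer $y$. Under hypothesis $b$, deliver it with probability $\min\{p_0(y),p_1(y)\}/p_b(y)$. Otherwise withhold that worker permanently.

The likelihood of a transcript factors over workers, and a survivor's delivery probabilities depend only on observed quantities. Given the transcript, the survivors' blocks are therefore independent and conditioned only on their own answers. Under either hypothesis, a survivor next delivers $y$ with density $\min\{p_0,p_1\}$, or is removed with probability $\eta_{it}$.

The transcripts thus have the same law. By Markov's inequality, more than $s/2$ workers are removed with probability at most $1/20$. Stop the removals before this happens. □

We may orthonormalize queries as they arrive, supplying a new direction whenever a query is linearly dependent on earlier ones. We use the fact that two Gaussians with equal covariance are within TV half their Mahalanobis distance. A GOE matrix here has off-diagonal variance $1$ and diagonal variance $2$. Given its products with adaptively chosen vectors, its compression to their orthogonal complement is again GOE [14].

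**The term $\epsilon^{-2}$.** Let $A$ be block diagonal with $L$ independent GOE blocks of order $2K$, and withhold nothing. After $K$ directions are revealed in each block, the trace is conditionally Gaussian with variance $2LK$.

As $L\to\infty$, with probability tending to one, $\|A\|_F\le3K\sqrt L$ and $\tau_s(A)=o(\sqrt L)$. This holds whether a worker has one block or one row. Success therefore requires $\epsilon K\ge c\sqrt K$.

**Case (a).** Take $P=\lceil8C_0\rceil s$ workers and $n=2K$. Under hypothesis $b$, each worker holds an independent diagonal block, distributed as an $n\times n$ GOE matrix conditioned to have trace $bn\theta$.

Orthonormalize the queries within each block. By the GOE property, the only part of the $t$th answer whose conditional law depends on $b$ is its component along the new direction. This is Gaussian with variance $2(n-t)/(n-t+1)\ge1$, and its two means differ by $n\theta/(n-t+1)\le2\theta$. Thus $\eta_{it}\le\theta$, and Lemma A.1 applies with $\theta=s/(40KP)$.

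The traces differ by $\Delta=Pn\theta=s/20$. Also $C_0\tau_s(A)\le\Delta/8$, and $\|A\|_F\le CK\sqrt P$ with probability $0.99$. A successful algorithm would distinguish the hypotheses unless $C\epsilon K\sqrt P\ge3\Delta/8$. Hence $K\ge c\sqrt s/\epsilon$.

If all queries are disclosed at once, treat a worker's $K$ answers as a single answer. The relevant components have covariance $2(I-\mathbf 1\mathbf 1^\top/n)$ and mean difference $\theta\mathbf 1$, so their Mahalanobis distance is $\theta\sqrt K$. We may now take $\theta=s/(40P\sqrt K)$, and the same argument gives $K\ge cs/\epsilon^2$.

**Case (b).** If $K>s/4$, combine this with $K\ge c\epsilon^{-2}$ by taking the geometric mean. Otherwise let $N=\lceil8C_0\rceil s$, and give $A$ independent standard Gaussian off-diagonal entries and diagonal entries $b\theta$.

For orthonormal queries $q_u$, put $h_{it}=\sum_{u\le t}[q_u]_i^2$. Withhold row $i$ as soon as $h_{it}>1/2$. This rule is the same under both hypotheses and affects at most $2K\le s/2$ rows.

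For any other row, put $a=([q_u]_i)_{u\le t}$. Its first $t$ answers have covariance $I-aa^\top$ and mean difference $\theta a$, so their squared Mahalanobis distance is $\theta^2h_{it}/(1-h_{it})$. The increment at step $t$ is the squared conditional distance, and is at most $4\theta^2[q_t]_i^2$. Thus $\sum_i\eta_{it}\le\theta\sqrt N$.

Apply Lemma A.1 with $\theta=s/(40K\sqrt N)$. Now $\Delta=N\theta$, $C_0\tau_s(A)\le\Delta/8$, and $\|A\|_F\le CN$ with probability $0.99$. Success requires $\epsilon\ge c\theta$, that is, $K\ge c\sqrt s/\epsilon$. □

### A.5 Proof of Theorem 4

We take $A=UHU^\top$, where $U\in\mathbb R^{N\times R}$ is standard Gaussian and $H$ is a fixed PSD matrix. For independent standard Gaussian vectors $\hat g_1,\dots,\hat g_K\in\mathbb R^R$, let $\mathcal M(H)$ be the list
$$\hat g_u^\top H^j\hat g_v,\qquad1\le u,v\le K,\quad1\le j\le2K,$$
**with the entries having $j=1$ and $u=v$ deleted**. We show that the adversary can confine any algorithm to this information, and then that it does not determine the trace.

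**Lemma A.2.** *Let $Q\in\mathbb R^{N\times t}$ have orthonormal columns, the last being $q$. Let $t\le K$ and $\ell\ge CR\sqrt K$. There is a finitely supported distribution of pairs $(S,f)$ such that $|S|\le2\ell\sqrt{NK}$, the vector $f$ is supported on $S$, and $Q^\top f=e_t$. Independent copies satisfy*
$$\mathbb E\exp\big(a\langle f-q,f'-q\rangle\big)\le1+CR\sqrt K/\ell\qquad(0\le a\le2R).$$

*Proof.* Let $v_i^\top$ be the rows of $Q$, and put $\sigma=\sqrt K/\ell$. Include each $i$ in $S$ independently with probability $p_i=\min\{1,\ell\|v_i\|\}$. Let $W$ be diagonal, with entries $1/p_i$ on $S$ and zero elsewhere, and let $W'$ be an independent copy. Put
$$Y_1=\|Q^\top WQ-I\|_F,\quad Y_2=\|Q^\top W'Q-I\|_F,\quad Y_3=\|Q^\top WW'Q-I\|_F.$$

Each is the norm of a sum of independent centered matrices, to which only rows with $0<\|v_i\|<1/\ell$ contribute. The $i$th summand has norm at most $\|v_i\|^2/p_i^2=\ell^{-2}\le\sigma$, and second moment at most $\|v_i\|^4/p_i^2=\|v_i\|^2/\ell^2$. The second moments sum to at most $\sigma^2$. Bernstein's inequality in Hilbert space [19] gives
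$$\mathbb P(Y_k\ge y)\le2\exp\Big(-\frac{y^2}{2\sigma^2+2\sigma y/3}\Big).$$
Since $R\sigma$ is small, integration gives $\mathbb Ee^{24RY_k}\le1+CR\sigma$.

Condition on $Y_1\le1/2$ and $|S|\le2\ell\sqrt{NK}$. Since $\mathbb E|S|\le\ell\sqrt{NK}$, this event has probability $1-O(\sigma)$ by Chebyshev's inequality. Define
$$h=(Q^\top WQ)^{-1}e_t,\qquad f=WQh.$$
Then $Q^\top f=e_t$, $\|h\|\le2$ and $\|h-e_t\|\le2Y_1$. Hence
$$\langle f-q,f'-q\rangle=h^\top Q^\top WW'Qh'-1\le4(Y_1+Y_2+Y_3).$$
Hölder's inequality finishes the proof, as the conditioning costs a factor $1+O(\sigma)$. □

**Lemma A.3.** *Let $R\ge CK$ and $CRK^4\sqrt N\le s\le N$. For every algorithm using $K$ MVs there is a randomized map $\Phi$, not depending on $H$, with the following property. For each $H$, some $s$-adversary that knows $U$ makes the algorithm's view within TV $0.02$ of $\Phi(\mathcal M(H))$.*

*Proof.* Take $\ell=C_1RK^{5/2}$ with $C_1$ large. Let $q_1,q_2,\dots$ be the orthonormalized queries, as in A.4.

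*An ideal experiment.* Maintain
$$B_t=\sum_{u\le t}\big(f_ug_u^\top+\zeta_uo_u^\top\big).$$
Let $\Pi_t$ project onto $\{q_1,\dots,q_t\}^\perp\subseteq\mathbb R^N$, and let $\Theta_t$ project onto $\{o_1,\dots,o_t\}^\perp\subseteq\mathbb R^R$. On receiving $q_t$, proceed as follows.

1. Set $g_t=\Theta_{t-1}\hat g_t$.
2. Draw $(S_t,f_t)$ from Lemma A.2 for $Q=[q_1,\dots,q_t]$.
3. Set $y_t=H(B_{t-1}^\top q_t+g_t)$. Normalize $\Theta_{t-1}y_t$ to obtain $o_t$, and draw $\zeta_t\sim\mathcal N(0,\Pi_t)$. If $\Theta_{t-1}y_t=0$, set both to zero.
4. Withhold $S_1\cup\dots\cup S_t$. On the other rows, answer by linearity from
$$Aq_v=\sum_{u\le v}\langle o_u,y_v\rangle\zeta_u,\qquad v\le t.\tag{3}$$

At most $2K\ell\sqrt{NK}\le s$ rows are withheld.

*The ideal view can be generated from $\mathcal M(H)$.* We have
$$g_t=\hat g_t-\sum_{u<t}\langle o_u,\hat g_t\rangle o_u,\qquad y_t=H\Big(g_t+\sum_{u<t}\langle f_u,q_t\rangle g_u+\sum_{u<t}\langle\zeta_u,q_t\rangle o_u\Big).$$
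By induction, $y_t$ and $o_t$ are combinations of the vectors $H^j\hat g_u$ with $1\le j\le t$ and $u\le t$. Updating their coefficients, and evaluating (3), requires two kinds of inner products in $\mathbb R^R$:

- Those between two such combinations, which involve powers of $H$ between $2$ and $2K$.
- The numbers $\langle o_u,\hat g_t\rangle$ for $u<t$, which involve positive powers of $H$ and distinct Gaussian vectors.

All are determined by $\mathcal M(H)$. The quantities $q_t,S_t,f_t,\zeta_t$ need no further information about $H$. This defines $\Phi$.

*A real adversary.* Let $\mathbb Q_t$ be the joint law of the ideal history and the matrix
$$U=B_t+\Pi_t\widetilde U\Theta_t,\tag{4}$$
where $\widetilde U$ is an independent standard Gaussian matrix. The history consists of the algorithm's random seed and $(q_u,g_u,S_u,f_u,\zeta_u)_{u\le t}$. Under $\mathbb Q_0$, the matrix $U$ has the required distribution.

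For $u\ge v$ we have $\langle f_u,q_v\rangle=\delta_{uv}$ and $\langle\zeta_u,q_v\rangle=0$. Thus (4) gives $HU^\top q_v=y_v$ and $Aq_v=B_ty_v$ for $v\le t$. Since each $f_u$ vanishes outside $S_u$, the answers (3) are the true products.

In the real experiment, $U$ is drawn once. At step $t$, the adversary computes $g_t=(U-B_{t-1})^\top q_t$. It draws $(S_t,f_t)$ from the distribution of Lemma A.2, reweighted in proportion to
$$L_f(U)=\exp\Big((f-q_t)^\top(U-B_{t-1})g_t-\tfrac12\|f-q_t\|^2\|g_t\|^2\Big).$$
It defines $y_t$ and $o_t$ as above, sets $\zeta_t=(U-B_{t-1}-f_tg_t^\top)o_t$, and withholds $S_1\cup\dots\cup S_t$. This uses only $U$, $H$, its own earlier choices and the queries received so far.

*Comparison of the experiments.* Apply one real step to a state with law $\mathbb Q_{t-1}$. Then $g_t\sim\mathcal N(0,\Theta_{t-1})$, as in the ideal experiment. Given the history and $g_t$, the law $\nu$ of $U$ is that of
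$$B_{t-1}+q_tg_t^\top+\Pi_t\widetilde U\Theta_{t-1}.$$
Let $\nu_f$ be its translate by $(f-q_t)g_t^\top$. This shift lies in the support of the Gaussian term, and $d\nu_f/d\nu=L_f$.

Compare the real step with drawing $(S,f)$ from Lemma A.2 and then $U\sim\nu_f$. By Bayes' rule, the two procedures have the same conditional law of $(S,f)$ given $U$. Their TV therefore equals that between $\nu$ and $\bar\nu=\mathbb E_f\nu_f$. If $\|g_t\|^2\le2R$, Lemma A.2 gives
$$4\,\mathrm{TV}(\nu,\bar\nu)^2\le\mathbb E_\nu\big(\mathbb E_fL_f\big)^2-1=\mathbb E_{f,f'}e^{\|g_t\|^2\langle f-q_t,f'-q_t\rangle}-1\le\frac C{C_1K^2}.$$
The condition on $g_t$ fails with probability at most $2/R$.

Under $\nu_f$, revealing $\zeta_t=\Pi_t\widetilde Uo_t$ leaves the independent remainder $\Pi_t\widetilde U\Theta_t$. The second procedure thus produces exactly $\mathbb Q_t$. Applying the same step to two laws cannot increase their TV, so the total error after $K$ steps is at most $C/\sqrt{C_1}+2K/R\le0.02$. □

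**Lemma A.4.** *For every $K\ge1$ there are PSD matrices $H_0,H_1$ of a common order $R=\Theta(K^7)$ such that $\|H_b\|\le1$,*
$$\operatorname{Tr}(H_1)=10\operatorname{Tr}(H_0)\ge200K^2,\qquad\mathrm{TV}\big(\mathcal M(H_0),\mathcal M(H_1)\big)\le0.02.$$
*The constant in $R=\Theta(K^7)$ may be taken as large as desired.*

*Proof.* Let $J=2K$, and take the Chebyshev nodes
$$\lambda_l=\sin^2\frac{(2l-1)\pi}{4J},\qquad1\le l\le J.$$
They satisfy $\sum_l\lambda_l^{-1}\le CK^2$. Their Lagrange polynomials are
$$L_l(x)=\frac1J\Big(1+2\sum_{j=1}^{J-1}T_j(1-2\lambda_l)\,T_j(1-2x)\Big),$$
where $T_j$ is the Chebyshev polynomial of degree $j$. Hence $|L_l|\le2$ and $|L_l'|\le4J^2$ on $[0,1]$.

Both matrices have the eigenvalue $\lambda_l$ with multiplicity $n_l=\lceil10K/\lambda_l\rceil$. These eigenvalues occupy $O(K^3)$ dimensions and have sum $h\in[20K^2,22K^2]$. There are $r=C_2K^7$ further eigenvalues, with $C_2$ a large integer. They equal $0$ in $H_0$ and $\lambda=9h/r\le1$ in $H_1$.

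The $K\times K$ matrix $(\hat g_u^\top H_b^j\hat g_v)_{u,v}$ equals
$$\sum_{l=1}^J\lambda_l^jW_l+b\lambda^jW_0,$$
where $W_0,W_1,\dots,W_J$ are independent Wishart matrices with $r,n_1,\dots,n_J$ degrees of freedom. Define
$$\Delta_l=\frac\lambda{\lambda_l}\big(L_l(\lambda)W_0-L_l(0)\,rI\big).$$
Interpolation of $x^{j-1}$ shows that
$$\sum_l\lambda_l^j\Delta_l=\begin{cases}\lambda W_0-\lambda rI,&j=1,\\ \lambda^jW_0,&2\le j\le J.\end{cases}$$
The term $\lambda rI$ affects only deleted entries. Thus $\mathcal M(H_0)$ and $\mathcal M(H_1)$ are the same function of $(W_l)_{l\ge1}$ and $(W_l+\Delta_l)_{l\ge1}$, respectively. Since $\mathbb E\|W_0-rI\|_F^2=K(K+1)r$,
$$\mathbb E\|\Delta_l\|_F^2\le\frac{\lambda^2}{\lambda_l^2}\Big(4K(K+1)r+K(4J^2\lambda r)^2\Big)\le\frac{CK^6}{r\lambda_l^2}.\tag{5}$$

A Wishart matrix $W$ with $n\ge10K$ degrees of freedom has density proportional to $\det(W)^\kappa e^{-\operatorname{Tr}(W)/2}$, where $\kappa=(n-K-1)/2\ge4$. Extended by zero, this density is twice continuously differentiable. Its Fisher information for translation in a symmetric direction $\Delta$ is
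$$\kappa\,\mathbb E\operatorname{Tr}(W^{-1}\Delta W^{-1}\Delta)\le\kappa\|\Delta\|_F^2\,\mathbb E\|W^{-1}\|^2\le C\|\Delta\|_F^2/n.$$
The last step uses $\mathbb P(\|W^{-1}\|\ge Cy^2/n)\le y^{-(n-K)}$ for $y\ge1$ [17, Proposition 10.4].

Fisher information adds over independent variables. The TV between a density $p$ and its translate by $\Delta$ is at most $\frac12\int|\partial_\Delta p|$, and hence at most half the square root of that information. Conditioning on $W_0$ and using (5), we obtain
$$\mathrm{TV}^2\le C\sum_l\frac{\mathbb E\|\Delta_l\|_F^2}{n_l}\le\frac{CK^5}r\sum_l\frac1{\lambda_l}\le\frac C{C_2}.$$
Take $C_2$ large. □

**Completion of the proof.** Let $K=\lfloor c_1(s/\sqrt N)^{1/11}\rfloor$ with $c_1$ small. Lemmas A.3 and A.4 both apply. For any algorithm using at most $K$ MVs, the views under $A=UH_0U^\top$ and $A=UH_1U^\top$ are therefore within TV $0.06$.

The hypothesis on $s$ ensures $K^2\ge C\log N$. By the Hanson–Wright inequality and a union bound, with probability at least $1-2Ne^{-cK^2}\ge0.99$,
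$$0.9\operatorname{Tr}(H_b)\le A_{ii}\le1.1\operatorname{Tr}(H_b)\qquad\text{for all }i.$$
On this event $A$ satisfies the diagonal condition, and the traces under the two hypotheses differ by a factor greater than eight.

A factor-two estimator would therefore identify $b$ with probability at least $2/3-0.01$ under each hypothesis. This requires TV greater than $0.3$, a contradiction. □
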